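# Higher-order conditions for strict efficiency: how far from polyhedral can the cone be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a polyhedral ordering cone $C\subset\mathbb R^m$, I. Ginchev (Working paper 2009/4, University of Insubria) showed that strict efficiency of order $\nu$ is witnessed in every direction by the upper derivatives of one coordinate function $\langle\xi,f\rangle$, with $\xi$ an extreme direction of the polar cone. We study how large the set of normalized extreme directions can be if this necessary condition is to hold for all smooth $f$. When every order is required, its largest Hausdorff dimension is $0$ for $m\le4$ and $1$ for each $m\ge5$. For a fixed order $\nu\ge3$ the largest dimension is $(m-2)/(\nu-2)$ when $m=3,4$, and it is $1+1/(\nu-2)$ when $m=5$ and $\nu\ge5$. For each fixed $m\ge5$ the supremum is $1+(m-4)/\nu+O(\nu^{-2})$.

*Key words:* vector optimization, strict efficiency, higher-order conditions, non polyhedral cones, Hausdorff dimension.

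*Math. Subject Classification:* 90C46, 90C29, 52A20, 28A78.

## 1 Introduction

Let $C\ne\mathbb R^m$, $m\ge3$, be a closed convex cone with nonempty interior. For $f:\mathbb R^n\to\mathbb R^m$ consider the problem
$$\min\nolimits_C f(x).\tag{1}$$
Given a positive integer $\nu$, we call $x^0$ an *$i$-minimizer of order $\nu$*, or a strictly efficient point [7], if for some $a>0$ and all $x$ near $x^0$
$$d(f(x^0)-f(x),C)\ge a\|x-x^0\|^\nu .$$
Let $C'$ be the positive polar cone and fix $e\in\operatorname{int}C$. Put
$$\Gamma=\{\xi\in C'\mid\langle\xi,e\rangle=1\},\qquad \Gamma_0=\operatorname{ext}\Gamma=\Gamma\cap\operatorname{extd}C'.$$
The functions $\langle\xi,f\rangle$, $\xi\in\Gamma_0$, are the *coordinate functions* of $f$. The cone is polyhedral exactly when $\Gamma_0$ is finite. The Hausdorff dimension $\dim\Gamma_0$ does not depend on $e$.

Luu and Kien [9] studied strict efficiency with the derivatives of [5]. Ginchev [6] obtained a necessary condition involving one coordinate function for each direction. He proved it for polyhedral cones (Theorem 4.2 there), and for arbitrary cones under the restriction $f(x)-f(x^0)=O(\|x-x^0\|^\nu)$ (Theorem 6.2). His Example 6.1 shows that it fails at order 3 for a smooth function and the circular cone in $\mathbb R^3$. Later conditions in terms of lower and upper derivatives [13] were also carried over to polyhedral cones [10]. We know of no result locating the boundary between the polyhedral case and this counterexample.

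We measure this boundary by $\dim\Gamma_0$. For arbitrary functions, polyhedrality cannot be relaxed at all. For smooth functions it can, and the limit changes abruptly at five objectives. If the condition holds at all orders, then $\dim\Gamma_0=0$ when $m\le4$. When $m\ge5$ the dimension can equal $1$, but it never exceeds $1$, however large $m$ is.

Section 2 recalls the condition and states the main result, Theorem 2.2. Section 3 translates the question into one on support functions. The upper bounds are proved in Section 4 and the cones are constructed in Section 5. Section 6 discusses related work and the remaining cases.

## 2 Conditions in terms of coordinate functions

For a scalar function $\varphi$ and $u\ne0$ put
$$L_k=\limsup_{(t,u')\to(0^+,u)}t^{-k}\big(\varphi(x^0+tu')-\varphi(x^0)\big).$$
Condition $\mathbb S^k_+(\varphi,x^0,u)$ of [6] means $L_0=\dots=L_{k-1}=0<L_k$. It holds for some $0\le k\le\nu$ if and only if $L_\nu>0$. So the necessary condition under study is the following: *for each $u\ne0$ there exists $\xi\in\Gamma_0$ with*
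$$\limsup_{(t,u')\to(0^+,u)}t^{-\nu}\langle\xi,f(x^0+tu')-f(x^0)\rangle>0.\tag{2}$$

Write $h_K$ for the support function of a compact convex set $K$. Since
$$d(y,-C)=\max\{\langle\xi,y\rangle\mid\xi\in C',\ \|\xi\|\le1\},$$
the functions $d(\cdot,-C)$ and $\max(h_\Gamma,0)$ are comparable. Hence $x^0$ is an $i$-minimizer of order $\nu$ exactly when $h_\Gamma(f(x)-f(x^0))\ge a\|x-x^0\|^\nu$ near $x^0$ for some $a>0$.

A simple observation shows that, without regularity, neither Theorem 4.2 nor Theorem 6.2 of [6] can be improved.

**Proposition 2.1** *Let $C$ be non polyhedral, and let $M(t)\to\infty$ as $t\to0^+$. There is $f:\mathbb R\to\mathbb R^m$ with $f(0)=0$ and $\|f(x)\|\le M(|x|)|x|^\nu$ for small $x\neq0$, such that $0$ is an $i$-minimizer of order $\nu$ and (2) fails.*

**Proof.** Take points $\xi_i\in\Gamma_0$, $i\ge1$, with pairwise disjoint open neighbourhoods $U_i$. Being extreme, $\xi_i$ lies outside the compact set $\operatorname{co}(\Gamma\setminus U_i)$. Separation gives $y_i$ with $\langle\xi_i,y_i\rangle=1$ and $\langle\cdot,y_i\rangle\le0$ on $\Gamma\setminus U_i$.

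Choose $t_i\downarrow0$ with $M\ge\|y_i\|$ on $(0,t_i]$, and put $f(x)=|x|^\nu y_i$ for $t_{i+1}<|x|\le t_i$. Then $h_\Gamma(f(x))\ge|x|^\nu$. Each $\xi\in\Gamma$ lies in at most one $U_i$, so $\langle\xi,f\rangle\le0$ near $0$. □

We therefore turn to smooth functions. Call $C$ *$\nu$-admissible* if (2) holds at every $i$-minimizer of order $\nu$ of every function $f:\mathbb R^n\to\mathbb R^m$ of class $\mathcal C^\nu$, for all $n$. Put
$$D(m,\nu)=\sup\{\dim\Gamma_0\mid C\subset\mathbb R^m\text{ is }\nu\text{-admissible}\}.$$
We shall see that every cone is $\nu$-admissible for $\nu\le2$.

**Theorem 2.2** *Let $m\ge3$ and $\nu\ge3$.*

*(a) We have $D(m,\nu)\ge\dfrac{m-2}{\nu-2}$, with equality if $m\le4$ or $\nu=3$.*

*(b) If $m\ge5$ and $\nu\ge m-1$, then*
$$1+\frac{m-4}{\nu-2}\ \le\ D(m,\nu)\ \le\ 1+\frac{m-4}{\nu-m+2}.$$
*The left inequality is an equality if $m=5$ and $\nu\ge5$.*

*(c) If $C$ is admissible of every order, then $\dim\Gamma_0=0$ for $m\le4$ and $\dim\Gamma_0\le1$ for $m\ge5$. For each $m\ge5$ there is such a cone for which $\Gamma_0$ has positive one-dimensional Hausdorff measure.*

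The lower bounds are realized by pointed cones. The proof is completed at the end of Section 5.

## 3 Scalarization for smooth functions

For a compact convex set $K\subset\mathbb R^N$ and $\xi\in K$ put
$$g_\xi(p)=h_K(p)-\langle\xi,p\rangle .$$
This function is nonnegative and sublinear. Call $K$ *$r$-flat* if for each polynomial curve $p(t)=a_0+ta_1+\dots+t^da_d$ there is $\xi\in K$ with
$$\liminf_{t\to0^+}t^{-r}g_\xi(p(t))=0.\tag{3}$$
This property depends only on the affine structure of $K$, and not on the ambient space.

Maximizing $\langle\cdot,a_0\rangle,\dots,\langle\cdot,a_d\rangle$ successively over $K$ leaves a nonempty face. Its points are the *lexicographic maximizers* of $p$, and at least one of them is extreme in $K$. If $\xi^*$ is a lexicographic maximizer and $\xi\in K$, then $\langle\xi^*-\xi,p(t)\rangle\ge0$ for small $t>0$. Thus in an $r$-flat set every lexicographic maximizer satisfies (3).

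When $K=\Gamma$, the curve $q(t)=p(t)-\langle\xi^*,p(t)\rangle e$ satisfies
$$h_\Gamma(q(t))=g_{\xi^*}(p(t)),\qquad \langle\xi,q(t)\rangle\le0\ \text{ for each }\xi\in C'\text{ and }0<t<t_\xi .\tag{4}$$

**Theorem 3.1** *The cone $C$ is $\nu$-admissible if and only if $\Gamma$ is $(\nu-1)$-flat. If $C$ is not $\nu$-admissible, a counterexample can be chosen polynomial in one variable.*

**Proof.** *Sufficiency.* Let $x^0$ be an $i$-minimizer of order $\nu$. Write $f(x^0+tu)-f(x^0)=tp(t)+o(t^\nu)$ with $p$ polynomial, and take a lexicographic maximizer $\xi\in\Gamma_0$ of $p$. Along a sequence $t\to0^+$ given by (3),
$$\langle\xi,f(x^0+tu)-f(x^0)\rangle=h_\Gamma(f(x^0+tu)-f(x^0))+o(t^\nu)\ge a\|u\|^\nu t^\nu+o(t^\nu).$$
This gives (2).

*Necessity.* If $\Gamma$ is not $(\nu-1)$-flat, there are $p$, a lexicographic maximizer $\xi^*$ and $c>0$ with $g_{\xi^*}(p(t))\ge ct^{\nu-1}$ for small $t>0$. If $\langle\cdot,p(0)\rangle$ is constant on $\Gamma$, replace $p$ by $(p(t)-p(0))/t$, which preserves these properties. After finitely many such steps it is not constant, and then $h_\Gamma(-q(0))>0$.

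Put $f(x)=xq(x)$. For small $t>0$ we have $h_\Gamma(f(t))\ge ct^\nu$ and $h_\Gamma(f(-t))\ge c't$ with $c'>0$. So $0$ is an $i$-minimizer of order $\nu$. By (4), condition (2) fails for $u=1$. □

If $F$ is the face of $K$ exposed by $a_0$, then $h_K(a_0+ta_1)=h_K(a_0)+th_F(a_1)+o(t)$. Hence every $K$ is $1$-flat, and every cone is $\nu$-admissible for $\nu\le2$.

We also note that *an exposed face $F$ of an $r$-flat set is $(r-1)$-flat*. Indeed, let $a$ expose $F$. A lexicographic maximizer $\xi$ of $p$ over $F$ is a lexicographic maximizer of $a+tp(t)$ over $K$, and
$$g_\xi(a+tp(t))\ge t\big(h_F(p(t))-\langle\xi,p(t)\rangle\big).$$

## 4 Upper bounds for admissible cones

In this section $K\subset\mathbb R^N$ is $r$-flat, with $N,r\ge2$. We write $B$ for the closed unit ball and $|\cdot|$ for volume in the relevant dimension. We use John's theorem [15]: a compact convex set in $\mathbb R^N$ contains an ellipsoid, possibly degenerate, whose $N$-fold dilate about its centre contains the set.

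Let $\xi\in\operatorname{ext}K$. Starting with $F_0=K$, let $G_i$ be the normal cone of $F_i$ at $\xi$, and put
$$V_i=\operatorname{span}G_i,\qquad F_{i+1}=F_i\cap(\xi+V_i^\perp),\qquad v_i=\dim V_i,\qquad q_i=\dim F_i .$$
Every vector of $\operatorname{ri}G_i$ exposes $F_{i+1}$ in $F_i$, and
$$V_{i-1}\subset(F_i-\xi)^\perp\subset V_i .$$
The second inclusion is strict unless $F_i=\{\xi\}$, because $\xi$ is extreme. Define the *depth* $j$ of $\xi$ as the least index with $V_j=\mathbb R^N$. Then
$$v_0\ge1,\qquad v_{i-1}\le N-q_i\le v_i-1\quad(1\le i<j).\tag{5}$$
Points of depth $0$ have normal cones with nonempty disjoint interiors, so there are only countably many of them.

Let $j\ge1$. Put $W_0=V_0$ and $W_i=V_i\cap V_{i-1}^\perp$. For $\tau=2^{-s}$, $s=1,2,\dots$, let $D_\tau$ act on $W_i$ as multiplication by $\tau^i$, and set
$$S_\tau(\xi)=\{p\in D_\tau B\mid g_\xi(p)\le\tau^r\},\qquad \Delta=\det D_\tau=\prod_{i=0}^{j-1}\tau^{N-v_i}.$$
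Put $k=1$ if $j=2$ and $v_1=N-1$, and $k=j$ otherwise. The signs $\lesssim$, $\gtrsim$ allow a constant factor times a fixed power of $s$.

**Lemma 4.1** *For infinitely many $s$ the set $S_\tau(\xi)$ contains an ellipsoid $\mathcal E_\xi$ with all semi-axes $\gtrsim\tau^k$, such that:*

*(a) if $j=1$, it has dimension $N$ and $|\mathcal E_\xi|\gtrsim\Delta$;*

*(b) if $j\ge2$, it has dimension $N-1$ and $|\mathcal E_\xi|\gtrsim\tau^{-2}\Delta$.*

*The implied constants depend only on $N$.*

**Proof.** Put $T_s=D_\tau^{-1}S_\tau(\xi)$, a compact convex subset of $B$.

1⁰. *A family of curves.* Fix $\bar a_i\in\operatorname{ri}G_i$, and let $a_i$ vary near $\bar a_i$ in $\bar a_i+W_i$, for $0\le i\le j$. Let $z_i$ be the $W_i$-component of $a_i$. Then $z=\sum z_i$ ranges over an open subset $A$ of $\mathbb R^N$.

The point $\xi$ is a lexicographic maximizer of $p(t)=\sum t^ia_i$. So $g_\xi(p(t))\le(t/2)^r$ for some arbitrarily small $t>0$. Write such a $t$ as $\theta\tau$ with $1\le\theta<2$. Since $g_\xi(a_0)=0$, the point
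$$p^*=(1-\theta^{-1})a_0+\theta^{-1}p(t)=a_0+\sum_{i\ge1}\tau^i\theta^{i-1}a_i$$
satisfies $g_\xi(p^*)\le\tau^r$. It lies in $D_\tau B$ if the $a_i$ are chosen short enough. Moreover $D_\tau^{-1}p^*=\Lambda_\theta z+O(\tau)$, where
$$\Lambda_\theta z=z_0+z_1+\theta z_2+\dots+\theta^{j-1}z_j .$$
Thus every $z\in A$ belongs to infinitely many of the sets
$$Z_s=\bigcup_{1\le\theta\le2}\Lambda_\theta^{-1}(T_s+c\tau B).$$
By the Borel–Cantelli lemma, $\sum_s|Z_s|=\infty$.

2⁰. *The case $j=1$.* Here $\Lambda_\theta$ is the identity, so $|Z_s|\le|T_s|+O(\tau)$. Hence $|T_s|\ge s^{-2}$ infinitely often. Such a $T_s$ contains a ball of radius $\gtrsim1$. John's theorem applied to $D_\tau T_s$ gives (a).

3⁰. *The case $j\ge2$.* Choose orthonormal bases of $W_2,\dots,W_j$. Let $b$ run over their vectors, and put $Q=\sum_b[-b,b]$. Let $\pi_b$ be the orthogonal projection onto $b^\perp$, and $M_s=\max_b|\pi_bT_s|$.

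Replacing $\theta$ by the nearest point of a grid of mesh $\kappa=s^{-2}$ gives
$$|Z_s|\le c\kappa^{-1}|T_s+c\kappa Q+c\tau B|,$$
with a larger constant $c$. Adding a segment of length $l$ in direction $b$ to a convex set $T$ increases its volume by $l|\pi_bT|$. Adding the segments of $Q$ one at a time, and using $|T_s|\le2M_s$, we get
$$|T_s+c\kappa Q+c\tau B|=O(M_s+\kappa^2+\tau).$$
Therefore $|Z_s|=O(s^2M_s+s^{-2}+s^2\tau)$, and $M_s\ge s^{-4}$ infinitely often.

For such $s$, take $b\in W_i$, $i\ge2$, attaining $M_s$. Then
$$|\pi_bS_\tau(\xi)|=\tau^{-i}\Delta M_s\gtrsim\tau^{-2}\Delta .$$
The set $\pi_bT_s$ contains an $(N-1)$-ball of radius $\gtrsim1$, and the eigenvalues of $D_\tau$ on $b^\perp$ are at least $\tau^k$. So $\pi_bS_\tau(\xi)$ contains a ball of radius $\gtrsim\tau^k$.

Let $\sigma_1\ge\dots\ge\sigma_N$ be the semi-axes of a John ellipsoid of $S_\tau(\xi)$. Projection does not increase singular values, so $\sigma_1\cdots\sigma_{N-1}\gtrsim\tau^{-2}\Delta$ and $\sigma_{N-1}\gtrsim\tau^k$. The section spanned by the $N-1$ longest axes proves (b). □

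**Lemma 4.2** *(a) The extreme points of depth $1$ form a set of dimension at most $(N-1)/(r-1)$.*

*(b) For $2\le j<r$, the extreme points with given values of $j$ and $k$ form a set of dimension at most $1+(N-3)/(r-k)$.*

**Proof.** For a class $X$ of extreme points, let $X_s$ consist of those for which the conclusion of Lemma 4.1 holds at $s$. Then $X\subset\limsup X_s$. So $\dim X\le\alpha/\beta$ if each $X_s$ can be covered by $\lesssim\tau^{-\alpha}$ balls of radius $\lesssim\tau^\beta$.

Let $\mathcal E'_\xi$ be $\mathcal E_\xi$ shrunk by one half about its centre. The definition of $g_\xi$ gives
$$\langle\xi-\tilde\xi,\tilde p-p\rangle\le2\tau^r\qquad\text{for }p\in S_\tau(\xi),\ \tilde p\in S_\tau(\tilde\xi).\tag{6}$$

(a) Suppose $\tilde p\in\mathcal E'_\xi\cap\mathcal E'_{\tilde\xi}$. In (6) we may take any $p$ in a ball of radius $\gtrsim\tau$ about $\tilde p$. Hence $\|\xi-\tilde\xi\|\lesssim\tau^{r-1}$. The sets $\mathcal E'_\xi$ lie in $B$ and have volume $\gtrsim\Delta\ge\tau^{N-1}$. A maximal disjoint family of them has $\lesssim\tau^{-(N-1)}$ members, which yields the required cover.

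(b) 1⁰. *Locating the sets $S_\tau(\xi)$.* Split the points into countably many classes $X$, on each of which all $q_i,v_i$ are constant and the following holds. For each $1\le i<j$ there are a $q_i$-dimensional coordinate subspace $U_i$ and a ball in $U_i$, with rational centre and radius, that lies in the projection of $F_i$ onto $U_i$ for every $\xi\in X$. Constants may now depend on $X$. Put
$$P=\bigcup_{\xi\in X}S_\tau(\xi).$$

Let $p\in S_\tau(\xi)$ and $\eta\in F_i$. Since $\xi-\eta\perp V_{i-1}$,
$$g_\eta(p)=g_\xi(p)+\langle\xi-\eta,p\rangle=O(\tau^i).$$
For another such pair $\tilde p,\tilde\eta$, arising from $\tilde\xi\in X$, it follows that $\langle\eta-\tilde\eta,z\rangle\le c\tau^i$, where $z=\tilde p-p$.

The common ball allows us to choose $\eta,\tilde\eta$ so that the $U_i$-component of $\eta-\tilde\eta$ has a fixed positive length and the direction of the $U_i$-component of $z$. As $K$ is bounded, this gives
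$$\|z\|\le c\big(\|\operatorname{pr}_{U_i^\perp}z\|+\tau^i\big).$$
Thus a subset of $P$ of diameter $O(\tau^{i-1})$ splits into $O(\tau^{q_i-N})$ subsets of diameter $O(\tau^i)$. By induction,
$$P\text{ is covered by }O\Big(\prod_{i=1}^{j-1}\tau^{q_i-N}\Big)\text{ balls of radius }O(\tau^{j-1}).\tag{7}$$

2⁰. *Thickening the ellipsoids.* Divide $X_s$ into $N$ parts. On each part, a fixed standard basis vector $b$ has scalar product at least $N^{-1/2}$ in modulus with the unit normal of $\mathcal E_\xi$. Work within one part, and put
$$\rho=\tau^{r-k},\qquad\lambda=\tau^k/\rho,\qquad Y_\xi=\mathcal E'_\xi+\big(\lambda\langle\xi,b\rangle+[0,\tau^k]\big)b .$$
Then $|Y_\xi|\gtrsim\tau^{k-2}\Delta$.

Since $k\le j<r$, we have $\lambda\ge\max(\tau^k,\tau^{j-1})$. All $Y_\xi$ lie in $P+[-c\lambda,c\lambda]b$. By (7), this set is contained in one of volume $O\big(\lambda\tau^{1-j}\prod_{i=1}^{j-1}\tau^{q_i}\big)$. Hence the size of a disjoint family of sets $Y_\xi$ is
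$$\lesssim\ \rho^{-1}\tau^{3-j-(N-v_0)}\prod_{i=1}^{j-1}\tau^{q_i+v_i-N}\ \le\ \rho^{-1}\tau^{-(N-3)},\tag{8}$$
where the last inequality follows from (5).

3⁰. *If $Y_\xi$ meets $Y_{\tilde\xi}$, then $\|\xi-\tilde\xi\|\lesssim\rho$.* Put $\zeta=\xi-\tilde\xi$ and $\zeta_b=\langle\zeta,b\rangle$. There are $p\in\mathcal E'_\xi$ and $\tilde p\in\mathcal E'_{\tilde\xi}$ with
$$\tilde p-p=(\lambda\zeta_b+\vartheta)b,\qquad|\vartheta|\le\tau^k .$$
Let $\zeta'$ be the component of $\zeta$ parallel to $\mathcal E_\xi$, and let $\sigma\gtrsim\tau^k$ be the least semi-axis of $\mathcal E_\xi$. We can move $p$ by $\sigma/2$ in direction $-\zeta'$ without leaving $\mathcal E_\xi$. Then (6) gives
$$\lambda\zeta_b^2-\tau^k|\zeta_b|+\tfrac12\sigma\|\zeta'\|\le2\tau^r .$$
Since $\tau^r=\tau^k\rho=\lambda\rho^2$, we get $|\zeta_b|\le2\rho$ and $\sigma\|\zeta'\|\le5\tau^r$. The choice of $b$ now yields $\|\zeta\|\lesssim\rho$.

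By (8) and 3⁰, a maximal disjoint family provides a cover of $X_s$ by $\lesssim\rho^{-1}\tau^{-(N-3)}$ balls of radius $\lesssim\rho$. This proves (b). □

**Theorem 4.3** *For an $r$-flat set $K\subset\mathbb R^N$,*
$$\dim\operatorname{ext}K\le\begin{cases}(N-1)/(r-1),&N\in\{2,3\},\ r\ge2,\\ 1+(N-3)/(r-N+2),&N\ge4,\ r\ge N-1,\\ 1+1/(r-1),&N=4,\ r\ge4.\end{cases}$$

**Proof.** We use induction on $N$. The extreme points with $q_1=N-1$ are extreme points of facets of $K$. There are countably many facets, and each is $(r-1)$-flat. If $q_1\le N-2$ and $j\ge2$, then (5) gives $v_1\ge3$ and $j+1\le v_{j-1}\le N-1$. So apart from the facets and the points of depth at most $1$, only the depths $2\le j\le N-2$ remain.

For $N=2$ the facets are segments, and Lemma 4.2(a) suffices. For $N=3$ and $r\ge3$ the facets contribute at most $1/(r-2)\le2/(r-1)$. For $N=3$ and $r=2$ the bound is trivial.

Let $N\ge4$ and $r\ge N-1$. Both bounds of Lemma 4.2 are at most $1+(N-3)/(r-N+2)$, because $r\ge3$ and $k\le N-2$. The facets contribute at most $2/(r-2)$ if $N=4$, and at most $1+(N-4)/(r-N+2)$ if $N\ge5$. Neither exceeds the stated bound.

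Finally, let $N=4$ and $r\ge4$. The remaining points have $j=2$ and $v_1=3$, so $k=1$. They contribute at most $1+1/(r-1)$. The other contributions, $3/(r-1)$ and $2/(r-2)$, are at most $1$. □

## 5 Admissible non polyhedral cones

Let $\Omega\subset\mathbb R^{m-2}$ be a compact box with nonempty interior, and let $H:\mathbb R^{m-2}\to\mathbb R$ be convex. Call $H$ *$r$-flat on $\Omega$* if the following holds. For each curve $\gamma$ that is analytic at $0$ and lies in $\Omega$ for small $t\ge0$, there is an affine function $\ell\le H$ with
$$\liminf_{t\to0^+}t^{-r}(H-\ell)(\gamma(t))=0 .$$
Fix $M>\max_\Omega H$ and put
$$\mathcal R=\{(x,z)\mid x\in\Omega,\ H(x)\le z\le M\},\qquad C_H=-\operatorname{cone}(\{1\}\times\mathcal R)\subset\mathbb R^m .$$
This cone is closed and pointed, with nonempty interior. Its polar $C_H'$ consists of the affine functions that are nonpositive on $\mathcal R$.

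Call an affine function $\ell\le H$ *rigid* if $\beta=0$ is the only affine function satisfying $|\beta|\le c(H-\ell)$ on $\Omega$ for some $c$.

**Lemma 5.1** *If $H$ is $r$-flat on $\Omega$, then $C_H$ is $(r+1)$-admissible. The gradients of the rigid minorants of $H$ lie in a locally Lipschitz image of a subset of $\Gamma_0$.*

**Proof.** Take a polynomial curve $p$ and let $q$ be as in (4). We may assume $q\not\equiv0$. Its lowest nonzero coefficient lies in $-C_H$, so it has a positive first coordinate. Hence $q=q_0\cdot(1,\gamma,z)$, where $\gamma,z$ are analytic at $0$ and $q_0(t)>0$ for small $t>0$.

By (4), for small $t>0$ we have $\gamma(t)\in\Omega$, $z(t)\le M$ and $\ell(\gamma(t))\le z(t)$, where $\ell$ is the minorant associated with $\gamma$. Raising $z(t)$ to $\max\{z(t),H(\gamma(t))\}$ gives a point of $\mathcal R$. Thus
$$g_{\xi^*}(p(t))=h_\Gamma(q(t))\le c\,(H-\ell)(\gamma(t)),$$
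and Theorem 3.1 applies.

Now let $\ell$ be rigid, and suppose $\ell(x)-z=\xi^1+\xi^2$ with $\xi^1,\xi^2\in C_H'$. Write $\xi^1=\alpha(\ell(x)-z)+\beta(x)$. On the graph of $H$ over $\Omega$ we have $\ell-H\le\xi^1\le0$. So $|\beta|\le(1+|\alpha|)(H-\ell)$, and $\beta=0$. Therefore $\ell(x)-z$ is an extreme direction of $C_H'$. From its normalization in $\Gamma_0$ we recover $\nabla\ell$ by dividing the $x$-coefficients by minus the $z$-coefficient. □

Both examples use the same Cantor set $E$. Start with $[0,1]$ and put $l_n=2^{-n}/(8n^2)$. At step $n$, remove a central open gap of length $4l_n$ from each of the $2^{n-1}$ intervals of generation $n-1$. The total length removed is less than $1$. Write $x_\omega\in E$ for the point with binary code $\omega\in\{0,1\}^{\mathbb N}$.

To bound dimensions from below we use the mass distribution principle [4]: a set carrying a probability measure has dimension at least $\alpha$ if sets of small diameter $\rho$ have measure at most $\rho^{\alpha-o(1)}$.

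**Example 5.1** *For $m\ge3$ and $r\ge2$ there is an $(r+1)$-admissible cone with $\dim\Gamma_0\ge(m-2)/(r-1)$.*

Place the mass $\alpha_n=2^{-n(r-1)}n^{-2r}$ at the centre of each gap of generation $n$. Let $\psi$ be a convex function whose second derivative is this finite measure. It is locally piecewise affine outside $E$ and differentiable at each point of $E$.

Let $x\in E$ and $2l_n\le|t|<2l_{n-1}$. The atoms between $x$ and $x+t$ have generation at least $n$ and lie in a single interval of generation $n-1$. Their total mass is at most
$$\sum_{i\ge n}2^{i-n}\alpha_i=O\big(2^{-n(r-1)}n^{1-2r}\big)=O(|t|^{r-1}/n).$$
Hence $\psi(x+t)=\psi(x)+\psi'(x)t+o(|t|^r)$. It follows that along every analytic curve, $\psi$ agrees with one of its affine minorants up to $o(t^r)$.

So $\sum_{i=1}^{m-2}\psi(x_i)$ is $r$-flat on $[-1,2]^{m-2}$. Its tangent affine functions at points of $E^{m-2}$ are rigid.

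If $\omega$ and $\tilde\omega$ first differ at digit $n$, then $|\psi'(x_\omega)-\psi'(x_{\tilde\omega})|\ge\alpha_n$. Thus knowing $\psi'(x_\omega)$ to within $\rho$ determines the first $n(\rho)$ digits of $\omega$, where
$$2^{-n(\rho)}=\rho^{1/(r-1)-o(1)}.\tag{9}$$
Taking independent fair digits gives $\dim\psi'(E)^{m-2}\ge(m-2)/(r-1)$. Lemma 5.1 completes the example.

The dimension in Example 5.1 tends to zero as $r\to\infty$. The next construction retains a whole dimension at all orders.

**Example 5.2** *Let $m\ge5$. There is a cone, admissible of every order, for which $\Gamma_0$ has positive one-dimensional measure. For each $r\ge2$ there is an $(r+1)$-admissible cone with $\dim\Gamma_0\ge1+(m-4)/(r-1)$.*

1⁰. *Functions that read digits.* For $k\ge1$ put $n=k^2$. Let $J_k$ be the union of the intervals $[a+l_n,a+\frac32l_n]$, where $a$ runs over the left ends of the gaps of generation at most $n$.

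Let $\chi_k:\mathbb R\to[0,1]$ be the continuous function that equals the digit $\omega_n$ on each interval of generation $n$, is affine on each component of $J_k$, and is locally constant off $J_k$. Write $\chi_k=A_k-B_k$, where $A_k,B_k$ are convex and piecewise affine, with corners only in $J_k$.

Put $d_k=l_{k^2}/2$. The open $d_k$-neighbourhoods of the sets $J_k$ miss $E$. They are pairwise disjoint, since $l_{(k+1)^2}\le l_{k^2}/8$. Thus for each $\bar x\in\mathbb R$ and all large $k$, the function $A_k$ is affine on $(\bar x-d_k,\bar x+d_k)$, and $\chi_k$ is constantly $0$ or $1$ there.

2⁰. *The function $H$.* We choose positive numbers $\tau_k,\kappa_k$ in blocks $k_s\le k<k_{s+1}$, starting with $k_1=1$. Given the earlier blocks, let $\mu_s$ be the least of $1/(2s)$ and all $d_k,\tau_k,\kappa_k$ with $k<k_s$. Put
$$\varepsilon_s=\exp(-1/\mu_s),\qquad\delta_s=\exp(-1/\varepsilon_s),$$
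and choose $k_{s+1}>k_s$ with $2^{-k_{s+1}}\le\delta_s$.

In block $s$ set $\tau_k=\varepsilon_s$. Take $\kappa_k\le\delta_s$ so small that all affine pieces of $\kappa_kA_k$ and $\kappa_kB_k$ have slopes, and values on $[-1,2]$, at most $\delta_s$ in modulus. Note that $\tau_k\to0$ and $\kappa_k/\tau_k\to0$. Define
$$H=\sum_kH_k,\qquad H_k(x,y,w)=2^{-k}\max\{\kappa_kA_k(x),\ \kappa_kB_k(x)+\tau_ky-w\}.$$
Each $H_k$ is a maximum of finitely many affine functions, with Lipschitz constant $O(2^{-k})$.

3⁰. *$H$ is $r$-flat on $[-1,2]\times[0,1]^2$ for every $r$.* Let $\gamma(t)=(x(t),y(t),w(t))$ be an analytic curve lying in this box for small $t\ge0$. For each $k$ choose an affine piece $\ell_k$ of $H_k$ that equals $H_k$ along $\gamma$ for small $t>0$. Put $\ell=\sum\ell_k$ and $R_k(t)=(H_k-\ell_k)(\gamma(t))$. For $k$ in block $s$,
$$0\le R_k\le2^{-k}\big(2\delta_s+|\varepsilon_sy-w|\big).\tag{10}$$
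By analyticity one of three cases occurs. In each we define times $t_s\to0$.

- (i) $w\ge cy$ near $0^+$ for some $c>0$. Put $t_s=\mu_s^2$.
- (ii) $w\equiv0$ and $y\not\equiv0$. Put $t_s=\mu_s^2$.
- (iii) $w/y\sim ct^i$ with $c>0$ and $i\ge1$. Let $t_s$ be the small solution of $w=\varepsilon_sy$, so that $t_s\sim(\varepsilon_s/c)^{1/i}$.

In all cases $t_s=o(\mu_s)$.

We claim that for large $s$ we have $R_k(t_s)=0$ for all $k<k_s$. This is clear for any fixed $k$, so we may assume that $k$ exceeds a constant depending on $\gamma$. For $0<t\le t_s$ we have $|x(t)-x(0)|<\mu_s\le d_k$. By 1⁰, along this part of the curve $H_k$ is the maximum of two affine functions whose difference is $2^{-k}u_k$, where
$$u_k=\tau_ky-w-\kappa_k\chi_k(x(0)).$$
If $u_k$ does not change sign on $(0,t_s]$, one of these functions is active throughout, and by analyticity it agrees with $\ell_k$ along $\gamma$. So it suffices to check the sign.

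In case (i), $u_k\le0$. In cases (ii) and (iii) we have $w\le\varepsilon_sy\le\tau_ky/2$ on $(0,t_s]$. Hence $u_k\ge0$ if $\chi_k(x(0))=0$. The same holds if $y(0)>0$, because $\kappa_k/\tau_k\to0$. If $\chi_k(x(0))=1$ and $y(0)=0$, then $u_k\le O(t_s)-\mu_s<0$. The claim follows.

It remains to bound $\sum_{k\ge k_s}R_k(t_s)$.

- In case (i), for large $k$ we have $H_k=2^{-k}\kappa_kA_k$ along $\gamma$ on a fixed interval. We can take $\ell_k$ to be a piece of this function, and the sum is at most $2\delta_s$.
- In case (ii), the sum is $O(\varepsilon_s)$ by (10).
- In case (iii), block $s$ contributes at most $2\delta_s$, because $w=\varepsilon_sy$ at $t_s$. The later blocks contribute $O(2^{-k_{s+1}})=O(\delta_s)$.

In each case the sum is $o(t_s^r)$ for every $r$. This proves 3⁰.

4⁰. *Rigid minorants.* Fix $\omega$ and put $x^*=(x_\omega,0,0)$. Let $\bar A_k$ be the tangent affine function of $A_k$ at $x_\omega$, and define
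$$\ell_\omega=\sum_k2^{-k}\big[\kappa_k\bar A_k(x)+(1-\omega_{k^2})(\tau_ky-w)\big].$$
Each summand is a piece of $H_k$ active at $x^*$. So $\ell_\omega\le H$, with equality at $x^*$. By dominated convergence, the directional derivative of $H-\ell_\omega$ at $x^*$ in direction $(x,y,w)$ is
$$\sum_k2^{-k}(1-\omega_{k^2})\max\{w-\tau_ky,0\}.$$
It vanishes when $w=0$ and $y\ge0$. In direction $(0,1,w)$ it is at most $w\sum_{\tau_k<w}2^{-k}=o(w)$ as $w\to0^+$.

Suppose $\beta$ is affine and $|\beta|\le c(H-\ell_\omega)$ on the box. Then $\beta(x^*)=0$. The first fact forces $\beta$ to be a multiple of $w$, and the second forces $\beta=0$. So $\ell_\omega$ is rigid.

Its $w$-coefficient is
$$\lambda(\omega)=-\sum_k2^{-k}(1-\omega_{k^2}),$$
which takes every value in $[-1,0]$. Regard $H(x_1,y,w)$ as a function on $\Omega=[-1,2]^{m-4}\times[0,1]^2$. The minorants remain rigid, and Lemma 5.1 gives the first assertion.

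5⁰. *A fixed order.* With $\psi$ from Example 5.1, use instead
$$H(x_1,y,w)+\sum_{i=1}^{m-4}\psi(x_i).$$
This function is $r$-flat on $\Omega$, because the errors of the added terms are $o(t^r)$ as $t\to0^+$, and in particular along $t_s$.

For codes $\omega^1,\dots,\omega^{m-4}$, add to $\ell_{\omega^1}$ the tangent affine functions of $\psi(x_i)$ at $x_{\omega^i}$. The argument of 4⁰ shows that the resulting minorant is rigid.

The $x_1$-slope of $\ell_\omega$ is a subgradient of $H(\cdot,0,0)$ at $x_\omega$, so it is nondecreasing in $x_\omega$. Adding it to $\psi'$ can only enlarge differences. Therefore knowing the gradient of the minorant to within $\rho$ determines the first $n(\rho)$ digits of each code, as in (9). It also determines $\lambda(\omega^1)$ to within $\rho$.

Choose all digits independently and fairly. Conditionally on these initial digits, $\lambda(\omega^1)$ is uniform on an interval of length at least $2^{-\sqrt{n(\rho)}}$. Hence the gradient falls in a given set of diameter $\rho$ with probability at most
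$$2^{-(m-4)n(\rho)}\,\rho\,2^{\sqrt{n(\rho)}}=\rho^{\,1+(m-4)/(r-1)-o(1)}.$$
The mass distribution principle and Lemma 5.1 give the second assertion.

**Proof of Theorem 2.2.** Put $N=m-1$ and $r=\nu-1$. The upper bounds in (a) and (b) follow from Theorems 3.1 and 4.3. For $\nu=3$ we use only that $\Gamma_0$ lies in the boundary of a convex set in $\mathbb R^{m-1}$. The lower bounds are Examples 5.1 and 5.2. Letting $\nu\to\infty$ gives the upper bounds in (c), and Example 5.2 gives its last assertion. □

## 6 Comments

The jump at $m=5$ is caused by extreme directions that are not exposed. An exposed point has depth at most $1$. So by Lemma 4.2(a), the exposed points of $\Gamma$ have dimension at most $(m-2)/(\nu-2)$ for every $\nu$-admissible cone with $\nu\ge3$. At greater depth, a test curve may approach the cone closely only at isolated times, as in case (iii) of Example 5.2. This accounts for the missing dimension in Lemma 4.1(b) and the additional dimension in the answer.

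Failure of 3-admissibility is a curvature effect, akin to the envelope-like effect of Kawasaki [8]. In second-order theory, polyhedricity is the usual means of removing the curvature term without assuming polyhedrality [3, 16].

Several tools are borrowed. The faces $F_i$ are dual to the lexicographic tangent cones studied by Roshchina and Tunçel [14]. Estimate (7) is a quantitative form of the classical argument on singular sets of convex functions [1, 2]. The shift defining $Y_\xi$ is a one-directional version of Minty's parametrization of monotone graphs [11]. Volumes of sections of convex functions are used to bound Hausdorff dimension by Mooney [12]. Example 5.1 follows the pattern of Whitney's functions that are flat on a Cantor set [17].

Theorem 2.2 settles the problem when all orders are required, and it gives $D(m,\nu)=1+(m-4)/\nu+O(\nu^{-2})$ for each fixed $m\ge5$. We have not determined the exact value of $D(5,4)$, or of $D(m,\nu)$ for $m\ge6$ and $\nu\ge4$.
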